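\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Gs}{G_{\mathrm{sys}}}

\begin{document}

\title{Square Subframes of BCH-DFT Frames:\\
Eigenvalue Bounds from Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a systematic discrete Fourier transform (DFT) frame is {\it tight}
depends on the eigenvalues of one square subframe. Vaezi and Labeau's main
theorem on these eigenvalues concerns any $k$ rows $G_k$ of the generator
matrix of an $(n,k)$ BCH-DFT code. It states that, if $k$ does not divide $n$,
then $G_kG_k^H$ has an eigenvalue below $1$ and an eigenvalue above $1$. In this
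paper, we give a short proof which uses only Parseval's identity and the
Rayleigh quotient, and which treats all choices of rows alike. Under the same
assumption, it yields their explicit bound
$\lmin\le(n/k-1)/\lfloor n/k\rfloor$ together with the companion bound
$\lmax\ge(n/k+1)/\lceil n/k\rceil$. The classification of tight systematic
BCH-DFT frames follows from the same observation.
\end{abstract}

\section{Introduction}

A {\it frame} describes a vector of dimension $k$ by $n\ge k$ coefficients, and
the surplus protects the vector against noise and loss. The frame is {\it tight}
if it scales the energy of all vectors by one constant, and it is
{\it systematic} if the entries of the vector appear among the coefficients.
Both properties are desirable in coding, so one would like to know when they are
compatible.

Vaezi and Labeau \cite{VL12,VL13} studied this question for
Bose--Chaudhuri--Hocquenghem (BCH) DFT codes \cite{Marshall}, with distributed
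source coding in mind. Their answer rests on the following theorem
\cite[Theorem~2]{VL12}, \cite[Theorem~3]{VL13}: if $k\nmid n$ and $G_k$ consists
of any $k$ rows of the generator matrix, then the extreme eigenvalues of
$G_kG_k^H$ satisfy $\lmin<1<\lmax$. The proof in \cite{VL12} passes to a row set
that maximizes $\lmin$ and asserts, without a separate argument, that its rows
are at least $M=\lfloor n/k\rfloor$ apart. It then forms $M$ disjoint translates
of this set, shows that they have equal spectra, and applies the Weyl and
Schur--Horn inequalities to reach $\lmin\le(n/k-1)/M$.

The strict inequalities can also be extracted from other work, in two ways. One
is to determine when the rows are orthogonal and then use the trace. Perfectly
conditioned Vandermonde matrices on the unit circle are characterized by Berman
and Feuer \cite{BF}; see also \cite{SWO} on unitary DFT submatrices and
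\cite{LMO} on tight subframes of harmonic frames. The other is to locate the two
closest rows, evaluate the Dirichlet kernel at their distance, and apply
interlacing to a $2\times2$ submatrix, a device used in \cite{TW,KN}. Neither
route gives the explicit bound of \cite{VL12}: the first is qualitative, and the
second can be much weaker (Remark~\ref{rem:sharp}).

Our proof is based on one observation about the {\it power spectrum} of the set
of selected rows: any $k$ consecutive values of it add up to a number between
$\lmin$ and $\lmax$. Parseval's identity gives the sum over a full period, and
each half of the theorem, with an explicit bound, then takes one line. The proof
needs no extremal row set, no distances between rows, no evaluation of a kernel,
and no theorem comparing the spectra of two matrices.

The idea of fitting $M$ translates into a total of $n/k$ is due to \cite{VL12}.
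Our change is to translate the {\it frequencies} instead of the rows. The
frequencies form an interval, so their translates can be laid end to end
whichever rows are selected. A related splitting of a rectangular Vandermonde
matrix into square blocks is used in \cite{BDGY} to bound its smallest singular
value from below.

Section~\ref{sec:def} states the two facts we need, and Section~\ref{sec:frames}
recalls the frames. The theorem is proved in Section~\ref{sec:eig}.
Section~\ref{sec:class} gives consequences and examples, and
Section~\ref{sec:con} concludes.

\section{Definitions and Preliminaries}
\label{sec:def}

Throughout, $1\le k\le n$ and $\omega=e^{j2\pi/n}$. We write $W_l$ for the
unitary DFT matrix of size $l$ and number rows and columns from $0$, so that
$(W_n^H)_{s,m}=\omega^{sm}/\sqrt n$.

\begin{pro}[Rayleigh quotient]
\label{pro:ray}
If $A$ is Hermitian and $\|\bm x\|=1$, then
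$\lmin(A)\le\bm x^HA\bm x\le\lmax(A)$.
\end{pro}

\noindent Indeed, in an orthonormal eigenbasis, $\bm x^HA\bm x$ is a weighted
average of the eigenvalues.

\begin{pro}[Parseval's identity for a set]
\label{pro:par}
If $S\subseteq\{0,\dots,n-1\}$ has $k$ elements, then
\begin{equation*}
\sum_{m=0}^{n-1}\Big|\sum_{s\in S}\omega^{sm}\Big|^2=nk.
\end{equation*}
\end{pro}

\noindent To see this, expand the square. For $r,s\in S$, the sum
$\sum_{m=0}^{n-1}\omega^{(r-s)m}$ is $n$ if $r=s$ and $0$ otherwise.

\section{DFT Frames}
\label{sec:frames}

\subsection{BCH-DFT Codes}

As in \cite{VL12}, an $(n,k)$ BCH-DFT code has generator matrix
\begin{equation}
\label{eq:G}
G=\sqrt{\frac nk}\,W_n^H\Sigma U,\qquad
\Sigma=\begin{pmatrix}I_\alpha&\bm0\\ \bm0&\bm0\\ \bm0&I_\beta\end{pmatrix},
\end{equation}
where $\Sigma$ is $n\times k$ and $\alpha+\beta=k$. Real codes use $U=W_k$ and a
particular $\alpha$, whereas complex codes use $U=I_k$. We cover both by allowing
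any unitary $U$ and any integers $\alpha,\beta\ge0$ with sum $k$.

Modulo $n$, the columns of $W_n^H$ kept by $\Sigma$ have the $k$ consecutive
indices $-\beta,\dots,\alpha-1$. Since $UU^H=I_k$,
\begin{equation}
\label{eq:gram}
(GG^H)_{r,s}=\frac1k\sum_{m=-\beta}^{\alpha-1}\omega^{(r-s)m}.
\end{equation}
Also, $\Sigma^H\Sigma=I_k$ gives $G^HG=\frac nkI_k$.

\subsection{Systematic DFT Frames}

Fix any set $S\subseteq\{0,\dots,n-1\}$ of size $k$, and let $G_k$ consist of the
rows of $G$ indexed by $S$. Up to nonzero row factors and a unitary factor on
the right, $G_k$ is the Vandermonde matrix with the distinct nodes $\omega^s$,
$s\in S$, so it is invertible. The systematic frame with data positions $S$ is
$\Gs=GG_k^{-1}$, and
\begin{equation}
\label{eq:sys}
\Gs^H\Gs=\frac nk\,(G_kG_k^H)^{-1}.
\end{equation}
From now on, $\lmin$ and $\lmax$ denote the extreme eigenvalues of $G_kG_k^H$.
By \eqref{eq:sys}, $\Gs$ is tight exactly when $\lmin=\lmax$.

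\section{Main Result on the Extreme Eigenvalues}
\label{sec:eig}

Define the power spectrum of $S$ by
\begin{equation*}
P(m)=\Big|\frac1k\sum_{s\in S}\omega^{sm}\Big|^2,\qquad m\in\mathbb Z.
\end{equation*}
The definition and Proposition~\ref{pro:par} give
\begin{equation}
\label{eq:P}
P\ge0,\quad P(0)=P(n)=1,\quad\sum_{m=0}^{n-1}P(m)=\frac nk.
\end{equation}

\begin{lem}
\label{lem:win}
For every integer $t$,
\begin{equation*}
\lmin\le P(t)+P(t+1)+\dots+P(t+k-1)\le\lmax.
\end{equation*}
\end{lem}

\begin{proof}
Let $\bm x$ be the unit vector with entries
$x_s=\omega^{-s(t+\beta)}/\sqrt k$, $s\in S$. By \eqref{eq:gram},
\begin{align*}
\bm x^HG_kG_k^H\bm x
&=\frac1k\sum_{m=-\beta}^{\alpha-1}
  \Big|\sum_{s\in S}\overline{x_s}\,\omega^{sm}\Big|^2\\
&=\sum_{m=-\beta}^{\alpha-1}P(t+\beta+m).
\end{align*}
This is the sum in the statement, so Proposition~\ref{pro:ray} applies.
\end{proof}

We now pack blocks of $k$ consecutive integers into $\{1,\dots,n-1\}$, and cover
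$\{0,\dots,n\}$ by such blocks.

\begin{thm}
\label{thm:main}
Let $G_k$ consist of any $k$ rows of $G$ in \eqref{eq:G}. If $k$ does not divide
$n$, the extreme eigenvalues of $G_kG_k^H$ satisfy
\begin{equation}
\label{eq:main}
\lmin\le\frac{n/k-1}{\lfloor n/k\rfloor}<1<
\frac{n/k+1}{\lceil n/k\rceil}\le\lmax.
\end{equation}
\end{thm}

\begin{proof}
Put $M=\lfloor n/k\rfloor\ge1$ and $N=\lceil n/k\rceil=M+1$, so that $Mk<n<Nk$.
Apply Lemma~\ref{lem:win} to the $M$ blocks that make up $\{1,\dots,Mk\}$ and to
the $N$ blocks that make up $\{0,\dots,Nk-1\}$. With \eqref{eq:P}, this gives
\begin{align*}
M\lmin&\le\sum_{m=1}^{Mk}P(m)\le\sum_{m=1}^{n-1}P(m)=\frac nk-1<M,\\
N\lmax&\ge\sum_{m=0}^{Nk-1}P(m)\ge\sum_{m=0}^{n}P(m)=\frac nk+1>N.
\end{align*}
Divide by $M$ and by $N$, respectively.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~2]{VL12}, for real and complex
codes. The leftmost inequality in \eqref{eq:main} is the estimate displayed in
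the proof of that theorem. For the largest eigenvalue, that proof records only
$\lmax>1$.

\begin{rem}
\label{rem:sharp}
The bound on $\lmin$ is attained when $n=k+1$ and $k\ge2$. In this case $G_k$
omits a single row $\bm g^H$, which has unit norm by \eqref{eq:gram}. Hence
$G_k^HG_k=\frac nkI_k-\bm g\bm g^H$ and $\lmin=n/k-1=1/k$. For the same codes,
every off-diagonal entry in \eqref{eq:gram} has modulus $1/k$, because the sum
lacks one term of a vanishing sum. Thus $2\times2$ submatrices give only
$\lmin\le1-1/k$, although they do give the exact value $1+1/k$ as a lower bound
on $\lmax$.
\end{rem}

\section{Performance and Classification of Systematic Frames}
\label{sec:class}

\subsection{Codevector Variance}

Suppose the data $\bm x$ have uncorrelated zero-mean entries of variance
$\sigma_x^2>0$. The average variance of the entries of $\bm y=\Gs\bm x$ is
$\sigma_y^2=\frac1n\sigma_x^2\tr(\Gs^H\Gs)$; this is the quantity used in
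\cite{VL12} to compare systematic frames. By \eqref{eq:gram}, $G_kG_k^H$ has unit
diagonal, so its eigenvalues $\lambda_1,\dots,\lambda_k$ add up to $k$. Writing
$f(\lambda)=\lambda+1/\lambda-2$, we obtain from \eqref{eq:sys}
\begin{equation*}
\frac{\sigma_y^2}{\sigma_x^2}=\frac1k\sum_{i=1}^k\frac1{\lambda_i}
=1+\frac1k\sum_{i=1}^kf(\lambda_i).
\end{equation*}
The function $f$ vanishes at $1$, decreases strictly on $(0,1]$, and increases
strictly on $[1,\infty)$. Therefore $\sigma_y^2\ge\sigma_x^2$, with equality
exactly for tight frames. If $k\nmid n$ and $a<1<b$ are the two fractions in
\eqref{eq:main}, then every choice of data positions has
\begin{equation*}
\frac{\sigma_y^2}{\sigma_x^2}\ge1+\frac{f(a)+f(b)}k>1.
\end{equation*}

\subsection{Tight Systematic Frames}

Lemma~\ref{lem:win} also recovers the description of the tight frames given in
\cite{VL12,VL13}.

\begin{cor}
For $G$ in \eqref{eq:G}, the frame $\Gs$ is tight if and only if $n=Mk$ for an
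integer $M$ and $S$ consists of every $M$th position.
\end{cor}

\begin{proof}
Suppose $\lmin=\lmax$. Then $n=Mk$ by Theorem~\ref{thm:main}. The sums in
Lemma~\ref{lem:win} for $t=0$ and $t=1$ are equal, so $P(k)=P(0)=1$. An average
of numbers of modulus $1$ has modulus $1$ only if they coincide. Hence
$\omega^{sk}=e^{j2\pi s/M}$ is constant on $S$. Thus $S$ lies in one residue
class modulo $M$, and it fills that class because both have $k$ elements.

Conversely, let $S$ be such a class. Distinct $r,s\in S$ satisfy $r-s=Mu$ with
$0<|u|<k$. The sum in \eqref{eq:gram} then adds $e^{j2\pi um/k}$ over $k$
consecutive values of $m$, and so vanishes. Therefore $G_kG_k^H=I_k$.
\end{proof}

\subsection{Numerical Examples}

The proof can be followed by hand for $(n,k)=(5,2)$ and $S=\{0,2\}$. Here
$P(m)=\cos^2(2\pi m/5)$, and $P(0),\dots,P(5)$ are approximately
\begin{equation*}
1,\quad0.0955,\quad0.6545,\quad0.6545,\quad0.0955,\quad1.
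\end{equation*}
The four inner values form two blocks with total $3/2$, so $\lmin\le3/4$. All
six values form three blocks with total $7/2$, so $\lmax\ge7/6$. The true
eigenvalues are $1\pm\cos(2\pi/5)$. Table~\ref{tab} lists this example and three
patterns for the $(7,5)$ code.

\begin{table}[!t]
\caption{Extreme eigenvalues and the bounds $\lmin\le a$, $b\le\lmax$ of
Theorem~\ref{thm:main}. The $(7,5)$ eigenvalues are from \cite[Table~I]{VL12}.}
\label{tab}
\centering
\begin{tabular}{llcccc}
\toprule
Code & $S$ & $\lmin$ & $a$ & $b$ & $\lmax$\\
\midrule
$(5,2)$ & $\{0,2\}$       & $0.6910$ & $3/4$ & $7/6$ & $1.3090$\\
\midrule
$(7,5)$ & $\{0,1,2,3,4\}$ & $0.0396$ & $2/5$ & $6/5$ & $1.4$\\
        & $\{0,1,2,3,5\}$ & $0.1506$ & $2/5$ & $6/5$ & $1.4$\\
        & $\{0,1,3,4,6\}$ & $0.3110$ & $2/5$ & $6/5$ & $1.4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:con}

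For a square subframe of a BCH-DFT frame, every sum of $k$ consecutive values of
the power spectrum of its row set is a Rayleigh quotient. When $k\nmid n$,
comparing these sums with Parseval's identity proves the eigenvalue theorem of
Vaezi and Labeau, with an explicit bound on each side of $1$. The rows may be
arbitrary, but the argument uses the BCH property that the frequencies are
cyclically consecutive. It also identifies the tight systematic frames. The
ranking of the non-tight ones, discussed in \cite{VL12,VL13}, is a separate
question which we have not treated.

\end{document}
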